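# The Cubic Law for Near-Optimal Matchings, Factors and Tours with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Give the edges of a complete graph independent exponential weights. Aldous and Percus conjectured in 2003 that replacing a fraction $\delta$ of the edges of the minimum perfect matching, or of the minimum traveling salesman tour, costs order $\delta^3$. We prove this conjecture and identify the leading constant. The result holds for tours of $K_n$ and, for every fixed $k$, for $k$-factors of $K_n$ and $K_{n,n}$, in the limit $n\to\infty$ followed by $\delta\to0$. The proof tracks the dual variables, viewed as weight differences of perturbed factors, when each optimum edge is charged a penalty $\eta$. These differences move by order $\sqrt\eta$. After rescaling, their displacement has one limit law for all the problems.

## 1 Introduction

Linear programming duals certify that a matching is optimum. They also bound the cost of departing from the optimum, provided one knows how they respond to a change of weights. Gabow [8] showed that the duals for matchings and $f$-factors can be read off from the weights of optimum factors in which one degree constraint is lowered or raised. We use this description to compute the response when the weights are random.

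Fix $k\ge1$. The *feasible sets* are the $k$-factors of $K_n$ (with $kn$ even), or the $k$-factors of $K_{n,n}$, or the Hamiltonian cycles of $K_n$. In the last case $k=2$. Edge weights $w(e)$ are independent exponentials of mean 1. Let $M_n$ be the minimum weight feasible set and let $m=|M_n|$. Define

$$\Gamma_n(\delta)=\min\{w(F)-w(M_n):\ F \text{ feasible},\ |F-M_n|\ge\delta m\}.$$

We show that for every sufficiently small $\delta>0$, $\Gamma_n(\delta)$ converges in probability to a number $\Gamma(\delta)$. On $K_n$,

$$\Gamma(\delta)\sim\frac{k^3J_k}{6\,\Theta^2I_k^3}\;\delta^3\qquad(\delta\to0). \tag{1}$$

On $K_{n,n}$ the constant is twice as large. Here $I_k$ and $J_k$ are the explicit integrals (4) below.

The number $\Theta$ does not depend on the problem. For a random variable $D$ write $p(t)=\Pr(D>t)$ and $u(t)=\mathbb E(D-t)^+$. We show that exactly one law with exponential tails satisfies

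$$-p'(t)=p(t)\,u(-t)-(1-p(t))\,u(t). \tag{2}$$

Then $\Theta=\mathbb E(D+\tilde D)^+$, for two independent variables with this law.

For the assignment problem the result reads $\Gamma(\delta)\sim 8\delta^3/(9\Theta^2)$. A rough numerical integration, not used in the proofs, gives $\Theta\approx1.29$. The constant is then about $0.53$ for assignments and about $1.8$ for tours.

The exponent has a short explanation. Charge each optimum edge a penalty $\eta$. The displacement of the duals is passed along alternating paths, and it grows by $\eta$ every two edges. A displacement of size $s$ is interrupted by a competing edge with probability of order $s$ per step. Growth and loss balance when $s^2\approx\eta$. So a fraction $\delta\approx\sqrt\eta$ of the edges change, at a cost of about $\eta\delta\approx\delta^3$.

Aldous [2] proved for the assignment problem that changing a positive fraction of the edges has positive limiting cost. This property is called asymptotic essential uniqueness. Aldous and Percus [4] proposed the exponent of $\Gamma$ as a way to classify optimization problems. They predicted exponent 2 for spanning trees, and exponent 3 for matchings and tours, both for independent weights and for random Euclidean points. The exponent for spanning trees was proved in [3]. To our knowledge the exponent 3 had only numerical support. We treat independent weights and make no claim about Euclidean instances.

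The penalty method and a three-variable distributional recursion for it come from [4], where the recursion is solved numerically. Our recursion (5) is a form of it for general $k$. The unpenalized recursion is the cavity equation of [10, 12]. Its use on an infinite tree follows [1, 2], and its explicit solution follows [15]; see also [16, 17]. The relation between such recursions and linear programming duals is studied in [5]. Mordant [13] recently used a shortest-path choice of duals to prove a central limit theorem for random assignment. Our main new steps are the $\sqrt\eta$ bound of Lemma 3.2 and the limit law of Lemmas 3.3 and 3.4.

Section 2 derives the duals on the limit tree. Section 3 analyzes the penalized duals. Section 4 transfers the result to complete graphs, and Section 5 lists open questions. The Appendix converts a fractional solution on the tree into a factor or tour.

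We use the following notation. For a function $f$ on edges, $f(S)=\sum_{e\in S}f(e)$, and $1_S$ is the indicator of $S$. We write $x^+=\max(x,0)$, and $\operatorname{med}$ is the median of three numbers. A variable $Y$ has *exponential tails* if $\mathbb Ee^{a|Y|}<\infty$ for some $a>0$. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. "Whp" means with probability tending to 1 as $n\to\infty$. Finally

$$P_j(y)=e^{-y}y^j/j!,\qquad P_{-1}=0,\qquad Q=P_0+\dots+P_{k-1}.$$

## 2 Duals on the limit tree

This section reviews the limit tree and its linear program, and then derives optimum duals.

### 2.1 Review of fundamentals

Let $T$ be the Poisson weighted infinite tree [2], with root $o$. Each vertex has infinitely many children. The weights $\xi$ of the edges to its children form a Poisson process of rate 1 on $(0,\infty)$, independently for different vertices.

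A *vertex function* or *edge function* is a measurable function of the weighted tree and a vertex or edge of it. It may not refer to the root. For a nonnegative function $f$ of a directed edge,

$$\mathbb E\sum_{v\sim o}f(o,v)=\mathbb E\sum_{v\sim o}f(v,o).$$

This *mass transport identity* holds because each side is an integral over two independent copies of $T$, whose roots are joined by an edge with weight drawn from Lebesgue measure. The same definitions and identity apply to the marked trees of Section 3.

For an edge function $f$ put $\langle f\rangle=\frac1k\mathbb E\sum_{e\ni o}f(e)$. A *fractional factor* is an edge function $x$ with values in $[0,1]$ such that $\sum_{e\ni o}x(e)=k$ almost surely.

Let $\xi'\ge\xi$ be an edge function, and let $y$ be a vertex function such that $y(o)$ has exponential tails. The *dual objective* is

$$\operatorname{Obj}(y,\xi')=2\,\mathbb Ey(o)-\big\langle\,(y(u)+y(v)-\xi'(uv))^+\big\rangle .$$

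The function in brackets is at most $(2|y(u)|-\xi)^++(2|y(v)|-\xi)^+$. This bound is integrable, by mass transport, the tails of $y$, and the Cauchy–Schwarz inequality.

Every fractional factor satisfies $\xi'x\ge(y(u)+y(v))x-(y(u)+y(v)-\xi')^+$ on each edge $uv$. So mass transport gives

$$\langle\xi'x\rangle\ge\operatorname{Obj}(y,\xi'). \tag{3}$$

Equality holds for $x=1_F$ if $F$ is a $k$-factor with $\xi'(uv)\le y(u)+y(v)$ on $F$ and $\xi'(uv)\ge y(u)+y(v)$ off $F$. In that case we say $y$ *certifies* $F$.

### 2.2 Deriving the duals

A *price system* for weights $\xi'$ assigns a number $X_{v\to u}$ to each directed edge, such that

$$X_{v\to u}\text{ is the }k\text{th smallest of the values }\ \xi'(iv)-X_{i\to v},\qquad i\sim v,\ i\ne u.$$

We require that at each vertex $v$ the values of all the neighbors are distinct and tend to infinity. Let $L_v$ and $U_v$ be the $k$th and $(k+1)$st smallest of these values.

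To see what prices mean, take a finite tree whose leaves may be left uncovered for a fee. Let $F$ be the optimum factor. Let $F_v$ and $F^v$ be the optimum factors when the degree of $v$ is lowered or raised by one, as in [8]. Dynamic programming gives the recursion above, with $L_v=\xi'(F)-\xi'(F_v)$ and $U_v=\xi'(F^v)-\xi'(F)$. So the dual in the next lemma is $(\xi'(F^v)-\xi'(F_v))/2$. It corresponds to the $y$ dual of [8] with the blossom duals absorbed into the vertices.

**Lemma 2.1** *For a price system, the edges with $\xi'(uv)<X_{u\to v}+X_{v\to u}$ form a $k$-factor. They join each vertex to its $k$ neighbors of smallest value. The duals $y(v)=(L_v+U_v)/2$ certify this factor.*

**Proof:** If $u$ has one of the $k$ smallest values at $v$ then $X_{v\to u}=U_v$. Otherwise $X_{v\to u}=L_v$. So the first case holds iff $\xi'(uv)-X_{u\to v}<X_{v\to u}$. This condition is symmetric in $u$ and $v$, which gives the factor.

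An edge of the factor has $\xi'(uv)\le U_u+L_v$ and $\xi'(uv)\le L_u+U_v$. Any other edge satisfies both reverse inequalities. In each case average the two. □

Next we find the law of the prices for the weights $\xi$. The function $\Lambda(y)=\int_y^\infty Q$ decreases from $k$ to $0$. It equals $\mathbb E(k-N)^+$ for $N$ Poisson of mean $y$, so $\Lambda\ge Q$. The equation

$$\Lambda(y)+\Lambda(y^*)=k$$

defines a decreasing involution $y\mapsto y^*$ of $(0,\infty)$.

On $[0,\infty)$ let $G$ solve $G'=Q(G^*)$, starting from the fixed point of the involution. Then $G$ increases to infinity with slope less than 1. Extend it by $G(-x)=G(x)^*$, so that $G(-\infty)=0$. Differentiating the equation for $y^*$ shows that

$$g(x):=G'(x)=Q(G(-x))\qquad\text{for all real }x.$$

Define a law $\mu$ by $\mu(x,\infty)=Q(G(x))$. Thus $g(x)=\mu(-x,\infty)$.

**Lemma 2.2** *The law $\mu$ has a positive density and exponential tails. The function $g$ is increasing, and $g\le\min(1,G)$. If the $\xi_i$ form a rate 1 Poisson process on $(0,\infty)$ and the $X_i$ are independent with law $\mu$, then the $k$th smallest value of $\xi_i-X_i$ has law $\mu$.*

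**Proof:** The density is $P_{k-1}(G)g>0$. Since $G$ grows linearly, the upper tail of $\mu$ is exponential, and $g(x)$ decays exponentially as $x\to-\infty$. Hence so does $\mu(-\infty,x]\le G(x)$. Clearly $g$ is increasing and at most 1, and

$$g=Q(G^*)\le\Lambda(G^*)=k-\Lambda(G)\le G.$$

The points $\xi_i-X_i$ form a Poisson process of intensity $g$. So the $k$th exceeds $x$ with probability $Q(G(x))$. □

Put $r_+=g$ and $r_-=(k-1)g/G$. Both functions are bounded. The constants in (1) are

$$I_k=\int g\,d\mu=\int_0^\infty Q(y^*)P_{k-1}(y)\,dy,\qquad J_k=\int(r_++r_-)g\,d\mu=\int_0^\infty Q(y^*)^2\,(P_{k-1}+P_{k-2})(y)\,dy. \tag{4}$$

For $k=1$ we have $Q(y^*)=1-e^{-y}$, so $I_1=1/2$ and $J_1=1/3$.

## 3 Penalized duals

This section charges a penalty $\eta\ge0$ on the edges of the optimum factor and determines how the prices move. Throughout, $s=\sqrt\eta$.

### 3.1 The recursion

Each directed edge carries a triple $(X,A,B)$. The original price is $X$. The penalized price will be $X-A$ if the edge belongs to the original factor, and $X+B$ if it does not.

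The triple on $v\to u$ is computed from the triples $(X_i,A_i,B_i)$ and weights $\xi_i$ on the other edges into $v$. Number these edges so that the values $Z_i=\xi_i-X_i$ increase. For $i\neq k$ put

$$W_i=\begin{cases}Z_i-Z_k+\eta+A_i& i<k,\\ Z_i-Z_k-B_i& i>k.\end{cases}$$

Let $\ell\le h$ be the $(k-1)$st and $k$th smallest $W_i$, with $\ell=-\infty$ if $k=1$. Then

$$X=Z_k,\qquad A=\operatorname{med}(-h,\,B_k,\,-\ell),\qquad B=\operatorname{med}(\ell,\,A_k+\eta,\,h). \tag{5}$$

The median is monotone, so $A_k+B_k\ge0$ implies $A+B\ge0$.

A *solution* for $\eta$ is a law $\nu$ of triples with these properties:

(i) $X$ has law $\mu$, $A+B\ge0$, and $A,B$ have exponential tails.

(ii) Poisson weights and independent inputs of law $\nu$ give an output of law $\nu$ in (5).

For $\eta=0$ we take the solution with $A=B=0$.

A solution marks $T$ in the standard way [2]. Put independent triples of law $\nu$ on the edges directed towards the root at depth $j$. Compute the triples at smaller depths, in both directions, by (5). Property (ii) makes these constructions consistent as $j\to\infty$. Seen from an edge, the two half-trees with their inward triples are independent and identically distributed. So mass transport remains valid.

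The first coordinates form a price system for $\xi$. Let $M$ be its factor. The joint law of $T$ and $M$ does not depend on $\eta$. Define $\xi^\eta=\xi+\eta1_M$.

**Lemma 3.1** *A solution gives a $k$-factor $M^\eta$, and duals $y^\eta$ with exponential tails that certify it for the weights $\xi^\eta$. The number $\delta_\eta=\langle1_{M-M^\eta}\rangle$ satisfies*

$$k\,\delta_\eta=\mathbb E\min\big((X+\tilde X)^+,\ (A+\tilde A+\eta)^+\big), \tag{6}$$

*where the two triples are independent with law $\nu$.*

**Proof:** We check that the penalized prices form a price system for $\xi^\eta$.

Suppose $uv\in M$. The other edges of $M$ at $v$ are those numbered $1,\dots,k-1$. So the penalized value of edge $i$ is $Z_k+W_i$ for $i\ne k$, and $Z_k-B_k$ for $i=k$. The $k$th smallest is $Z_k+\operatorname{med}(\ell,-B_k,h)=X-A$.

Suppose $uv\notin M$. Now edge $k$ belongs to $M$ and has value $Z_k+A_k+\eta$. The $k$th smallest value is $X+B$.

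Ties at the root have probability 0, because the incoming triples are independent of the weights of the root's edges. Mass transport extends this to all vertices. So Lemma 2.1 gives $M^\eta$ and $y^\eta$.

The lower tail of $y^\eta(o)$ is bounded by $\Pr(y^\eta(o)<-t)\le\mathbb E(X+|A|+|B|-t)^+$. For the upper tail, $y^\eta(o)$ is at most the largest penalized value among the $k+1$ lightest edges at $o$. So both tails are exponential.

Finally, apart from ties, an edge lies in $M-M^\eta$ iff

$$X+\tilde X-(A+\tilde A+\eta)<\xi<X+\tilde X.$$

Integrating over $\xi>0$ gives (6). □

### 3.2 The construction

We first describe (5) conditionally on its first coordinate. Let the inputs have a law $\nu$ with first marginal $\mu$. Let $\nu_z$ be $\nu$ conditioned on $X>-z$. The values $Z_i$ form a Poisson process of intensity $g$, and a point at $z$ carries a triple of law $\nu_z$. So given $Z_k=x$, the following three objects are independent:

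- the triple of edge $k$, which has law $\nu_x$;
- the $k-1$ lower points, which are independent with density $g/G(x)\le1$ on $(-\infty,x)$, together with their triples;
- the upper points, which form a Poisson process of intensity $g\le1$ on $(x,\infty)$, together with their triples.

We write $\Pr_x$ and $\mathbb E_x$ for this conditional law, which is defined for every $x$.

The law of $X_k$ is given by the Markov kernel

$$K(x,dz)=1_{x+z>0}\,\mu(dz)/g(x).$$

By symmetry $K$ preserves the probability measure $\pi=g\mu/I_k$. Conditioning on an upper tail increases a variable stochastically, so

$$K(x,[a,\infty))\ge\mu[a,\infty)\qquad\text{for all }x,a. \tag{7}$$

Put $\alpha=\max_{i<k}W_i$ and $\beta=\min_{i>k}W_i$, with $\alpha=-\infty$ if $k=1$. Then $\ell\le\alpha$ and $\beta\le h\le\max(\alpha,\beta)$. Hence

$$A\le\max(-\beta,B_k),\qquad \min(A_k,\beta)\le B\le\max\big(\alpha,\min(A_k+\eta,\beta)\big). \tag{8}$$

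**Lemma 3.2** *There is an $\eta_0\in(0,1]$ such that every $\eta\in(0,\eta_0]$ has a solution with*

$$\mathbb E_xe^{|A|/s}+\mathbb E_xe^{|B|/s}\le C\qquad\text{for all }x.$$

**Proof:** Fix $R>0$ and modify (5) by truncating the outputs $A$ and $B$ to $[-R,R]$. Consider the laws with first marginal $\mu$ that satisfy $A+B\ge0$ and $|A|,|B|\le R$. They form a convex, weakly compact set, and the modified recursion maps this set to itself.

The map is continuous. Indeed, for large $j$ the $j$ lightest edges determine the output with probability close to 1, uniformly over the set. Also the output is continuous in finitely many inputs when the $Z_i$ are distinct. So the Schauder–Tychonoff theorem gives a fixed point $\nu$.

We bound $\nu$ independently of $R$. Truncation preserves signs and does not increase positive parts, and these are all that we use from (8).

**Claim 1** *There is a constant $x_0$ such that $\Pr_x(\beta<t)\ge ct$ for all $x\ge x_0$ and $0<t\le1$.*

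We have $\Pr_x(\beta<t)=1-e^{-\lambda(x,t)}$, where $\lambda(x,t)$ is the expected length, under $\nu$, of the interval

$$\{\xi>0:\ x+X<\xi<x+X+B+t\}.$$

This is nondecreasing in $x$ and $t$. Choose $x_0$ with $\mu(-\infty,1-x_0]\le1/4$. If $\lambda(x_0,0)\ge1$ the claim follows, so assume $\lambda(x_0,0)<1$. Since

$$\lambda(x_0,t)\ge t\,\nu(X>-x_0,\ B\ge0),$$

it suffices to bound the last probability below.

If $\nu(B\ge0)\ge1/2$ that probability is at least $1/4$. Otherwise $A+B\ge0$ gives $\nu(A\ge0)\ge1/2$. Then for $x\in[x_0-1,x_0]$, (8) gives

$$\Pr\nolimits_x(B\ge0)\ge\nu_x(A\ge0)\,\Pr\nolimits_x(\beta\ge0)\ge\frac1{4e}.$$

We may take $x_0\ge1$. Integrating over these $x$ gives the lower bound $\mu[x_0-1,x_0]/(4e)$. ♢

Put $\chi(z)=\exp(z^+/s)$, $\varphi_A(x)=\mathbb E_x\chi(A)$ and $\varphi_B(x)=\mathbb E_x\chi(B)$. Let $N$ be the larger of $\sup\varphi_A$ and $\sup\varphi_B$. It is finite because of the truncation.

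**Claim 2** *If $\eta$ is small enough then $N\le C$.*

Since $\nu$ is a fixed point, each $\nu_z$ is a mixture of the conditional output laws. So $\chi(A)$ and $\chi(B)$ have mean at most $N$ under $\nu_z$. Use the inequality $\chi(z-t)-1\le e^{-t/s}\chi(z)$ and sum over the upper and lower points. This gives

$$\mathbb E_x\chi(-\beta)-1\le sN,\qquad \mathbb E_x\chi(\alpha)-1\le(k-1)e^ssN.$$

Now $\chi(\max(z,z'))\le\chi(z)+\chi(z')-1$, so (8) gives

$$\varphi_A\le K\varphi_B+sN,\qquad \varphi_B\le e^sK\varphi_A+CsN. \tag{9}$$

Let $a$ be a constant with $as\le1$, and suppose $N\ge2e^a$. On the event $\beta<as$ we have $\chi(\min(A_k+\eta,\beta))\le e^a\le N/2$. This event is independent of $A_k$ under $\Pr_x$. So (8) and Claim 1 give

$$\varphi_B(x)\le N\big(1+Cs-c\,a\,s\,1_{x\ge x_0}\big).$$

Substitute this into the first inequality of (9) and apply (7). Then substitute the result into the second inequality of (9). We get

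$$\varphi_A(x),\ \varphi_B(x)\le N(1+Cs-c\,a\,s)\qquad\text{for all }x,$$

where $c$ and $C$ do not depend on $a$. For $a>C/c$ this contradicts the definition of $N$. So $N<2e^a$ for such an $a$, whenever $s\le1/a$. ♢

Since $A+B\ge0$, both $|A|$ and $|B|$ are at most $\max(A^+,B^+)$. So the fixed points have exponential tails, uniformly in $R$. Take a weak limit along a sequence $R\to\infty$. The uniform tails let us repeat the continuity argument, so the limit is a solution.

In the limit, $\chi(A)$ and $\chi(B)$ still have mean at most $C$ under each $\nu_z$. One more application of (8) gives the bound for every $x$. □

From now on we fix such a solution for each $\eta\le\eta_0$.

### 3.3 The limit law

**Lemma 3.3** *At most one law with a density and exponential tails satisfies (2). Such a law has $p(0)>0$.*

**Proof:** Put $q(t)=p(-t)$ and $v(t)=u(-t)$. Equation (2) gives the system

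$$u'=-p,\qquad v'=q,\qquad p'=u-p(u+v),\qquad q'=-v+q(u+v).$$

Both $pq$ and $uv$ have derivative $qu-pv$. Both tend to 0 as $t\to\infty$, because $u$ decays exponentially and $v$ grows linearly. Hence $pq=uv$.

So all four functions take the same value $a\ge0$ at $t=0$. This value determines the solution of the system. It is not 0, since $q(t)\to1$.

For $t\ge0$ put $\omega=v/q>0$. Then $\omega(0)=1$ and

$$u'=-\omega u,\qquad v'=v/\omega,\qquad \omega'=1+\omega^2-\omega(u+v).$$

Suppose two laws give values $a_1<a_2$. Then $\omega_2<\omega_1$ just to the right of 0. As long as this holds, the ratios $u_2/u_1$ and $v_2/v_1$ increase from $a_2/a_1$. At a first return to $\omega_1=\omega_2$ we would therefore have $(\omega_1-\omega_2)'>0$, which is impossible. So for all $t>0$,

$$\frac{q_2}{q_1}=\frac{v_2}{v_1}\cdot\frac{\omega_1}{\omega_2}\ge\frac{a_2}{a_1}>1.$$

But $q_1$ and $q_2$ both tend to 1, a contradiction. □

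**Lemma 3.4** *The law of Lemma 3.3 exists. As $\eta\to0$,*

$$\delta_\eta\sim b\sqrt\eta,\qquad\text{where}\quad b=\frac{\Theta\,I_k^{3/2}}{k\,J_k^{1/2}}>0.$$

**Proof:** By Lemma 3.2, any sequence $\eta\to0$ has a subsequence along which $A/s$ converges in law. The limit $Y$ has exponential tails. We work along this subsequence, and in this proof $p$ and $u$ refer to $Y$.

For a bounded Lipschitz function $\psi$ put $\psi_A(x)=\mathbb E_x\psi(A/s)$ and $\psi_B(x)=\mathbb E_x\psi(B/s)$.

**Claim 1** *Both $\psi_A(x)$ and $\psi_B(x)$ converge to $\mathbb E\psi(Y)$, uniformly in $x$.*

Fix $t$. Let $N_+$ count the upper points with $W_i\le st$, and let $N_-$ count the lower points with $W_i>st$. Under $\Pr_x$ these variables are independent, Poisson and binomial respectively. Their means are

$$\mathbb E_xN_+=s\int_0^\infty g(x+sz)\;\nu_{x+sz}(B/s\ge z-t)\,dz,$$

$$\mathbb E_xN_-=\frac{(k-1)s}{G(x)}\int_0^\infty g(x-sz)\;\nu_{x-sz}(A/s+s>z+t)\,dz. \tag{10}$$

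By Lemma 3.2 both means are at most $Cs(1+|t|)$. If $N_+=N_-=0$ then $\ell\le st<h$.

Apply this with $st=A_k+\eta$ and with $st=-B_k$. Both are independent of the other points. We find that $B=A_k+\eta$ and $A=B_k$, except with probability $O(s)$ uniformly in $x$. Hence

$$\psi_B=K\psi_A+O(s),\qquad\psi_A=K\psi_B+O(s).$$

For $z>0$ the measure $K(z,\cdot)$ dominates the restriction of $\mu$ to $(0,\infty)$. With (7), this shows that the measures $K^2(x,\cdot)$ have a common part of mass $\mu(0,\infty)^2$. So $K^2$ reduces the oscillation of a function by a fixed factor less than 1.

Since $\psi_A=K^2\psi_A+O(s)$, the oscillation of $\psi_A$ is $O(s)$. Its $\mu$-average tends to $\mathbb E\psi(Y)$. This proves the claim for $\psi_A$, and the claim for $\psi_B$ follows. ♢

**Claim 2** *With $r=J_k/I_k$, the variable $Y$ has density $r\,[\,p(t)u(-t)-(1-p(t))u(t)\,]$.*

Apply Claim 1 and dominated convergence to (10). For fixed $x$ and $t$,

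$$\mathbb E_xN_+=s\,r_+(x)u(-t)+o(s),\qquad \mathbb E_xN_-=s\,r_-(x)u(t)+o(s).$$

Exactly $k-1-N_-+N_+$ of the $W_i$ are at most $st$. So $h\le st$ iff $N_+>N_-$, and $\ell>st$ iff $N_->N_+$. Therefore

$$\Pr\nolimits_x(h\le st)=s\,r_+(x)u(-t)+o(s),\qquad \Pr\nolimits_x(\ell>st)=s\,r_-(x)u(t)+o(s).$$

Let $\psi'$ be smooth with compact support. For any $a\le a'$,

$$\psi(\operatorname{med}(a,z,a'))-\psi(z)=\int\psi'(t)\,\big[1_{z\le t<a}-1_{a'\le t<z}\big]\,dt.$$

Apply this identity to the two medians in (5), after dividing them by $s$. The triple of edge $k$ is independent of $(\ell,h)$. Adding the penalty $\eta$ shifts $A_k/s$ by $s$. So for each $x$,

$$\frac{\psi_B-K\psi_A}{s}\to\mathbb E\psi'(Y)+\int\psi'(t)\big[r_-(1-p(t))u(t)-r_+p(t)u(-t)\big]dt,$$

$$\frac{\psi_A-K\psi_B}{s}\to\int\psi'(t)\big[r_+(1-p(t))u(t)-r_-p(t)u(-t)\big]dt.$$

The left sides are bounded uniformly in $x$ and $s$. Add them and integrate against $\pi$. The result is exactly 0, because $K$ preserves $\pi$. Also $\int(r_++r_-)\,d\pi=r$. Hence

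$$\mathbb E\psi'(Y)=r\int\psi'(t)\big[p(t)u(-t)-(1-p(t))u(t)\big]dt.$$

Since $\psi'$ is arbitrary, the claim follows. ♢

By Claim 2 the variable $D=\sqrt r\,Y$ satisfies (2). This proves existence. Lemma 3.3 shows that the law of $Y$ does not depend on the subsequence, and that $\Theta>0$.

By Claim 1, $(X,A/s)$ converges in law to a pair $(X,Y)$ of independent variables. Lemma 3.2 supplies uniform integrability. So (6) gives

$$\frac{k\,\delta_\eta}{s}\to\Pr(X+\tilde X>0)\;\mathbb E(Y+\tilde Y)^+=\frac{I_k\,\Theta}{\sqrt r}.\qquad\Box$$

### 3.4 The cubic law on the tree

Put $L=\langle\xi1_M\rangle$. For a fractional factor $x$, let $\Delta(x)=1-\langle x1_M\rangle$ be its distance from $M$. Define

$$\Phi(\eta)=\inf_x\big(\langle\xi x\rangle-L-\eta\Delta(x)\big),\qquad \varepsilon(\delta)=\max_{0\le\eta\le\eta_0}\big(\eta\delta+\Phi(\eta)\big).$$

**Theorem 3.5** *The factor $M$ is a function of the weighted tree. For $0\le\eta\le\eta_0$ the infimum $\Phi(\eta)$ is attained by a fractional factor $x^\eta$ with $\Delta(x^\eta)=\delta_\eta$, and*

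$$\operatorname{Obj}(y^\eta,\xi^\eta)=L+\eta+\Phi(\eta),\qquad \Phi(\eta)\ge-\eta\delta_\eta.$$

*Furthermore $\varepsilon(\delta)\sim\delta^3/(3b^2)$ as $\delta\to0$.*

**Proof:** By (3) and Lemma 3.1, $M$ is optimum for $\xi$ and $M^\eta$ is optimum for $\xi^\eta$. This holds among all fractional factors of the marked tree.

The fractional factor $x=\mathbb E[1_M\mid T]$ has weight $L$. Therefore

$$L+\eta(1-\Delta(x))\ \ge\ \langle\xi1_{M^\eta}\rangle+\eta(1-\delta_\eta)\ \ge\ L+\eta(1-\delta_\eta).$$

So $\langle x(1-x)\rangle=\Delta(x)\le\delta_\eta$ for every $\eta>0$. Letting $\eta\to0$ shows that $x$ takes only the values 0 and 1. Thus $1_M=x$, which is the first assertion.

It follows that $x^\eta=\mathbb E[1_{M^\eta}\mid T]$ has the same weight and the same distance as $M^\eta$. So it attains the infimum, and the two displayed relations of the theorem hold.

The function $\Phi$ is concave and Lipschitz, $\Phi(0)=0$, and $-\delta_\eta$ is a supergradient at $\eta$. So $\delta_\eta$ is nondecreasing, and

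$$\Phi(\eta)=-\int_0^\eta\delta_t\,dt\sim-\tfrac23\,b\,\eta^{3/2}.$$

The maximum defining $\varepsilon(\delta)$ occurs where $\delta_\eta$ crosses $\delta$, that is, at $\eta\sim\delta^2/b^2$. Its value is asymptotic to $\delta^3/b^2-2\delta^3/(3b^2)$. □

## 4 Complete graphs

Return to $K_n$ or $K_{n,n}$, with edge set $E$ and rescaled weights $\xi=nw$. The *$\rho$-view* of a vertex or edge is its weighted ball of radius $\rho$ in the subgraph of edges with $\xi\le\rho$. A *local function* is a bounded measurable function of the $\rho$-view, for some $\rho$. A local edge function must also vanish on edges with $\xi>\rho$.

The views of two random vertices converge in total variation to two independent views of the root of $T$. This is the local convergence used in [1, 2]. Hence for a local edge function $f$ we have $f(E)/m\to\langle f\rangle$, in probability and in mean. Similarly the average of a local vertex function $y$ tends to $\mathbb Ey(o)$. By martingale convergence, any integrable vertex or edge function on $T$ can be approximated in mean by local functions.

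The following primal bound is proved in the Appendix.

**Lemma 4.1** *Let $x$ be a fractional factor of finite weight, let $f$ be a local edge function with values in $[0,1]$, and let $\gamma>0$. For all large $n$, with probability at least $1-\gamma$ some feasible set $F$ has*

$$\xi(F)/m\le\langle\xi x\rangle+\gamma,\qquad f(F)/m\le\langle fx\rangle+\gamma.$$

The duals give the opposite bound.

**Lemma 4.2** *Let $0\le\eta\le\eta_0$ and $\gamma>0$. Let $f$ be a local edge function with values in $[0,1]$ and $\langle|f-1_M|\rangle\le\gamma$. Whp every $k$-factor $F$ has*

$$\big(\xi(F)+\eta f(F)\big)/m\ \ge\ L+\eta+\Phi(\eta)-2\gamma.$$

**Proof:** Replace $y^\eta$ by its conditional expectation given $T$. Since $\xi^\eta$ is a function of $T$, Jensen's inequality shows that the dual objective does not decrease. The tails remain exponential.

Next truncate the duals to a large bounded interval, and then approximate them by a local function $y$ with the same bound. By dominated convergence these two steps can be made to change the objective by less than $\gamma/2$. Replacing $1_M$ by $f$ changes it by at most $\eta\gamma\le\gamma$. So by Theorem 3.5,

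$$\operatorname{Obj}(y,\xi+\eta f)\ge L+\eta+\Phi(\eta)-3\gamma/2.$$

In the finite graph every $k$-factor satisfies

$$\xi(F)+\eta f(F)\ \ge\ k\sum_vy(v)-\sum_{uv\in E}\big(y(u)+y(v)-\xi(uv)-\eta f(uv)\big)^+.$$

The summands on the right are local functions. So the right side divided by $m$ converges in probability to $\operatorname{Obj}(y,\xi+\eta f)$. □

**Theorem 4.3** *Fix $k\ge1$. Consider $k$-factors of $K_n$ with $kn$ even, or $k$-factors of $K_{n,n}$, or Hamiltonian cycles of $K_n$ with $k=2$. Let the weights be independent exponentials of mean 1. For every sufficiently small $\delta>0$, $\Gamma_n(\delta)$ converges in probability to a constant $\Gamma(\delta)$. On $K_n$,*

$$\lim_{\delta\to0}\frac{\Gamma(\delta)}{\delta^3}=\frac{k^3J_k}{6\,\Theta^2I_k^3}\in(0,\infty).$$

*On $K_{n,n}$ the limit is twice as large.*

**Proof:** Every feasible set is a $k$-factor. Lemma 4.1 with $x=1_M$ and Lemma 4.2 with $\eta=0$ show that $\xi(M_n)/m\to L$ in probability.

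**Claim** *For any $\gamma'>0$, if $\gamma$ is small enough and $f$ is as in Lemma 4.2, then whp $|f-1_{M_n}|(E)\le\gamma'm$.*

Apply Lemma 4.2 to $M_n$ with some $\eta>0$, and use $\Phi(\eta)\ge-\eta\delta_\eta$. Whp

$$f(M_n)/m\ge1-\delta_\eta-3\gamma/\eta.$$

Also whp $f(E)/m\le1+2\gamma$. Now $|f-1_{M_n}|(E)=f(E)+m-2f(M_n)$. Choose $\eta$ small and then $\gamma$ small. ♢

Fix $0<\delta<\delta_{\eta_0}$. We show that $(n/m)\Gamma_n(\delta)\to\varepsilon(\delta)$ in probability.

For the lower bound, suppose $|F-M_n|\ge\delta m$. The Claim gives $f(F)/m\le1-\delta+\gamma'$. Apply Lemma 4.2 with the $\eta$ that attains $\varepsilon(\delta)$. Whp every such $F$ has

$$\xi(F)/m\ge L+\varepsilon(\delta)-2\gamma-\gamma'.$$

For the upper bound, subdivide $[0,\eta_0]$ finely. Some consecutive points $\eta_1<\eta_2$ have $\delta_{\eta_1}\le\delta<\delta_{\eta_2}$. Let $x$ be a convex combination of $x^{\eta_1}$ and $x^{\eta_2}$ with $\Delta(x)$ slightly larger than $\delta$. For $i=1,2$,

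$$\langle\xi x^{\eta_i}\rangle-L=\Phi(\eta_i)+\eta_i\delta_{\eta_i}\le\varepsilon(\delta)+\eta_i(\delta_{\eta_i}-\delta).$$

Hence

$$\langle\xi x\rangle-L\le\varepsilon(\delta)+(\eta_2-\eta_1)+(\Delta(x)-\delta),$$

and the last two terms can be made arbitrarily small.

Take the set $F$ of Lemma 4.1 for this $x$. By the Claim, $|F\cap M_n|/m\le1-\Delta(x)+2\gamma+\gamma'$. This is at most $1-\delta$ when $\gamma$ and $\gamma'$ are small. The upper bound follows.

Finally $m/n$ equals $k/2$ on $K_n$ and $k$ on $K_{n,n}$. Theorem 3.5 and Lemma 3.4 give

$$\varepsilon(\delta)\sim\frac{k^2J_k}{3\,\Theta^2I_k^3}\,\delta^3.\qquad\Box$$

## 5 Conclusions

Three questions remain open.

1. Suppose the weight density behaves like $w^{a-1}$ near 0, with $a\ne1$. We expect the same limit law (2), with different integrals $I_k$ and $J_k$. Our proof of Lemma 3.2 uses the bound $g\le\min(1,G)$, which can fail in that setting.

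2. What happens when $\delta$ tends to 0 with $n$? The explanation in Section 1 suggests that the cubic law persists down to $\delta\approx n^{-1/2}$. Our passage to the infinite tree gives no information at that scale.

3. What is the exponent for random Euclidean points? There the graph of short edges is not locally a tree, and the blossom duals can no longer be absorbed into the vertices.

## A Finding a factor or tour

This appendix proves Lemma 4.1. The plan is to build an almost complete solution and finish it with reserved random edges, as in [1, 6]. The rounding uses Euler partitions as in [7], and the last step is the patching of [9].

**Reserving edges.** Write $\xi=\min(\xi^{(0)},\dots,\xi^{(k+1)})$ with independent exponential variables. The rate of $\xi^{(0)}$ is $(1-\sigma)/n$, and each other copy has rate $\sigma/((k+1)n)$. The weights $\hat\xi=(1-\sigma)\xi^{(0)}$ have the same law as $\xi$, and $\xi\le\hat\xi/(1-\sigma)$.

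Let $\hat f$ be $f$ evaluated with the weights $\hat\xi$. Then $\limsup_n\mathbb E|f-\hat f|(E)/n$ tends to 0 with $\sigma$. This is clear if $f$ is continuous in the weights for each shape of the view. The general case follows by approximation in mean, because $\xi$ and $\hat\xi$ have the same law.

Fix $\sigma$ small in terms of $x$, $f$ and $\gamma$. Then fix $\tau>0$ small in terms of all of these. The next step uses only the weights $\hat\xi$.

**Rounding.** Replace $x$ by its conditional expectation given the $\rho$-view, and by 0 on edges heavier than $\rho$ or whose view is not a tree. Multiply the value of each edge $uv$ by $\min(1,k/d_u,k/d_v)$, where $d_u$ and $d_v$ are the current fractional degrees. Round down to a multiple of $2^{-j}$.

For large $\rho$ and $j$ this gives a local function $x'$ with $\langle|x-x'|\rangle\le\tau/2$ and $\langle\xi x'\rangle\le\langle\xi x\rangle$. Its degrees are at most $k$ in every graph.

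In the finite graph give edge $e$ multiplicity $2^jx'(e)$. We halve the multiplicities $j$ times, as follows.

At each vertex pair up the edges of odd multiplicity, leaving at most one unpaired. The pairs link these edges into trails. Fix a large integer $\lambda$, and mark one edge of each closed trail and every $\lambda$th edge of each trail. Round the halves of the marked edges down. On each remaining piece of a trail round alternately up and down, choosing the first direction by an independent fair coin.

No pair of edges gains from the rounding. A vertex with an unpaired edge has odd degree, so it lies below its even degree bound. Hence the degree bound is halved.

Only $O(n)$ edges have positive multiplicity. The expected number of cycles of length less than $\lambda$ among them is bounded. So whp only $O(n/\lambda)+o(n)$ edges are marked. By Chebyshev's inequality, the coins change any fixed linear function with bounded coefficients by $o(n)$.

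Taking $\lambda$ large, whp we obtain a subgraph $H$ of maximum degree at most $k$ with

$$|H|\ge(1-\tau)m,\qquad\hat\xi(H)/m\le\langle\xi x\rangle+\tau,\qquad\hat f(H)/m\le\langle fx\rangle+\tau.$$

For tours, delete one edge from each cycle of $H$. Whp this removes $o(n)$ edges, since few cycles are short. In all cases delete further edges until $|H|=m-d$, where $d=\lceil2\tau m\rceil$.

**Completing the degrees.** A vertex of degree $k-i$ has $i$ *slots*. Its $j$th slot uses the reserved weights $\xi^{(j)}$. Divide the $2d$ slots into sets $S$ and $S'$ of size $d$. On $K_{n,n}$ divide them by sides. For tours, orient the $d$ paths of $H$, and let $S$ and $S'$ consist of their last and first ends. Otherwise divide them arbitrarily.

Choose a matching in $H$ with at least $m/(4k)$ edges, whose ends have no slots and are not adjacent in $H$ to vertices with slots. This is possible for small $\tau$. Call it the *pool*. Write each pool edge as $ba$. On $K_{n,n}$ take $a$ on the side opposite to $S$, and for tours let $a$ follow $b$.

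Put $t=\lceil\tau^{-1/2}\rceil$. Each slot of $S$ in turn claims the $t$ unclaimed pool edges whose ends $a$ are cheapest for it. At least half of the pool always remains. So the most expensive of these $t$ connections has expected weight at most $Ct/\sigma$.

For $i\in S$ and $i'\in S'$, consider the cheapest connection from $i'$ to an end $b$ claimed by $i$. These weights form a $d\times d$ matrix of independent exponentials with mean $(k+1)n/(\sigma t)$. For mean 1, the expected optimum assignment in such a matrix is $\sum_{i\le d}i^{-2}<2$ [11, 14].

Take the optimum assignment. For each assigned pair $i,i'$, delete the pool edge $ba$ that it uses, and add the edges $ia$ and $bi'$. Each pool vertex receives at most one new edge, so the result is a simple $k$-factor. We added $2d$ edges, of expected total weight at most

$$Cdt/\sigma+Cn/(\sigma t)\le Cn\sqrt\tau/\sigma.$$

**Connecting a tour.** Deleting the $d$ selected pool edges leaves $2d$ directed paths. Condition on the set of selected edges. By symmetry, the links from $S$ to the ends $a$, and from the ends $b$ to $S'$, are independent uniformly random bijections.

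Reveal the links one at a time. At each step at most one choice closes a cycle. So the expected number of cycles is at most $2(1+\ln d)$. Whp there are at most $\ln^2n$ cycles, and the largest contains at least $n/(3\ln^2n)$ disjoint edges.

Merge the other cycles into the largest one at a time. To do so, fix an arc $uv$ of the small cycle. For an arc $ba$ of the large cycle, we may replace $uv$ and $ba$ by $ua$ and $bv$. Choose $ba$ among at least $n/(3\ln^2n)$ disjoint arcs, so as to minimize the weight added under $\xi^{(k+1)}$. The weights examined are new at each merge. So whp every merge costs at most $n^{2/3}$, and the total is $o(n)$.

In all cases we obtain a feasible set $F$ with $|F-H|\le C\tau n$. Since $f\le1$, we have $f(F)\le\hat f(H)+|f-\hat f|(E)+C\tau n$. Markov's inequality and the choice of $\sigma$ and $\tau$ now give both bounds of Lemma 4.1 with probability at least $1-\gamma$. □
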